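\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit\quad$}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf #1.}\ }{\hspace*{\fill}$\Box$\par\medskip}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\lE}{{\underline\E}}
\newcommand{\giv}{{\,|\,}}
\newcommand{\uc}{{\mathcal{X}}}
\newcommand{\ux}{{\mathrm{X}}}
\newcommand{\uxs}{{\mathbf{x}}}
\newcommand{\uss}{{\mathbf{s}}}
\newcommand{\mzero}{{\mathcal{M}_0}}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\ts}{{\theta^*}}

\begin{document}

\title{\bf Learning about a Categorical Latent Variable when the Likelihood
Vanishes: An Exact Threshold under Prior Near-Ignorance}
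\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piatti, Zaffalon, Trojani and Hutter proved that an upper expectation
that is vacuous a priori stays vacuous a posteriori, provided the
likelihood is positive wherever the function of interest is maximal.
We show that this is the case $r=0$ of a threshold theorem in which
the likelihood may vanish. If the priors have tails that decay with
exponent $r$, a requirement that is empty for $r=0$, then vacuity
survives all data of order at most $r$. With independent errors, the
order is the number of observations that are impossible at a
maximizer. The condition is necessary and sufficient for this class
of priors, for every continuous function and every observational
process, including those with dependent errors. In particular,
log-concave priors never leave vacuity, even under perfect
observation. We also prove sharp quantitative versions, which depend
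neither on the errors nor on the number of categories. For example,
with log-concave priors, $N$ observations multiply the lower
probability of an event about $N'$ future outcomes by at most
$\binom{N+N'}{N}$.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\section{Introduction}\label{sec:intro}

A statistician who knows nothing about a quantity can say so by using
a set of priors under which its expectation ranges over all the
possible values. The expectation is then called \emph{vacuous}. If
the set contains all priors, data cannot change this state of
affairs. Walley \cite{Walley1991} therefore proposed
\emph{near-ignorance}, in which vacuity is required for selected
quantities only. The \emph{imprecise Dirichlet model} (IDM)
\cite{Walley1996} is near-ignorant and does learn from categorical
data that are observed without error.

Piatti, Zaffalon, Trojani and Hutter \cite{PZTH2007} found a general
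obstacle to this programme. Their main theorem concerns a continuous
function $f$ of the chances of a categorical variable. If the upper
expectation of $f$ is vacuous a priori, and the likelihood is
positive at every maximizer of $f$ and continuous nearby, then it is
also vacuous a posteriori. Positive likelihoods are typical when the
variable is \emph{latent}, that is, observed only through an
imperfect process. The theorem says nothing once a single observation
rules out a maximizer. The journal version \cite{PZTH2009} keeps the
positivity assumption for general sets of priors, and adds necessary
and sufficient conditions for the particular case of the IDM with
categorical observations. Benavoli and Zaffalon \cite{BZ2011} give a
necessary and sufficient condition for learning from imperfect
observations in one-parameter exponential families.

In this paper we treat likelihoods that vanish, without assuming a
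parametric form for the priors. We attach to the data an \emph{order}
$m$, which measures how strongly they rule out a maximizer
(Section~\ref{sec:latent}), and to the set of priors a \emph{decay}
$r$, which bounds the weight of its tails (Section~\ref{sec:priors}).
A positive likelihood has order $0$, and every set of priors has
decay $0$. In Section~\ref{sec:limits} we prove that vacuity persists
whenever
\[
m\leq r,
\]
and that this threshold is exact for every $f$, every dataset and
every $r$. The case $r=0$ gives the theorem of \cite{PZTH2007}, with
positivity required at one maximizer only, together with a converse.
For log-concave priors and their heavy-tailed analogues we then bound
sharply how far the data can move an expectation that is only close
to vacuous. These bounds need neither a positive likelihood nor a
continuous $f$.

Observation errors are thus only one cause of the failure to learn.
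Removing them does not help unless the priors have sufficiently heavy
tails.

\section{Latent Variables and the Order of the Data}\label{sec:latent}

Let $\ux_1,\ux_2,\ldots$ be latent variables with outcomes in
$\uc=\{x_1,\ldots,x_k\}$, $k\geq2$. They are independent and
identically distributed given their chances $\theta$, which lie in
the simplex
\[
\Theta:=\Big\{\theta\in[0,1]^k:\ \sum_j\theta_j=1\Big\}
\]
of dimension $d:=k-1$. We write $\mathbf e^j$ for its vertices,
$|\cdot|$ for the Euclidean norm, and
$U(z,\rho):=\{\theta\in\Theta:|\theta-z|\leq\rho\}$. Densities,
interiors and neighborhoods are understood relative to $\Theta$, and
$0^0:=1$.

The first $N\geq1$ latent outcomes $\uxs\in\uc^N$ produce manifest
data $\uss$ through a known \emph{observational process}
$\P(\uss\giv\uxs)$. This is a probability or a density, it does not
depend on $\theta$, and it is not zero for all $\uxs$. If $n_j(\uxs)$
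is the frequency of $x_j$ in $\uxs$, the likelihood is
\begin{equation}\label{eq:lik}
L(\theta):=\P(\uss\giv\theta)=\sum_{\uxs\in\uc^N}\P(\uss\giv\uxs)
\prod_{j=1}^k\theta_j^{n_j(\uxs)} .
\end{equation}
It is a homogeneous polynomial with non-negative coefficients. Hence
it is positive in the interior of $\Theta$, and for $a,b\in\Theta$ we
can write
\begin{equation}\label{eq:bern}
L(\alpha a+(1-\alpha)b)=\sum_{j=0}^N q_j\,\alpha^j(1-\alpha)^{N-j},
\qquad q_j\geq0,\quad q_N=L(a).
\end{equation}

The model of \cite{PZTH2007} is the case of \emph{independent
errors}. There $\uss=(s_1,\ldots,s_N)$ and $L=\prod_i\ell_i$, where
$\ell_i(\theta):=\sum_j\P(s_i\giv\ux_i=x_j)\,\theta_j$. We say that
$s_i$ \emph{refutes} $\theta$ if $\ell_i(\theta)=0$. Perfect
observation is a special case of independent errors.

Unless stated otherwise, $f$ is a non-constant continuous function on
$\Theta$, with extreme values $f_{\min}$ and $f_{\max}$, and $F$ is
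the set of its maximizers.

\begin{defn}\label{def:order}
The \emph{order} $m_\uss(\ts)$ of the data at $\ts\in F$ is the least
integer $m\geq0$ with the following property. For every compact
$A\subseteq\Theta\setminus F$ there is a $\delta>0$ such that
\begin{equation}\label{eq:order}
L(\alpha a+(1-\alpha)b)\geq\delta\,\alpha^m L(a)
\quad\text{for all }a\in A,\ b\in U(\ts,\delta),\ \alpha\in[0,1].
\end{equation}
\end{defn}

By (\ref{eq:bern}), the order exists and is at most $N$. With
independent errors it is a simple count. The proof of this fact, like
all the other proofs, is in the Appendix.

\begin{lem}\label{lem:count}
If $L(\ts)>0$, then $m_\uss(\ts)=0$. With independent errors,
$m_\uss(\ts)$ is the number of observations that refute $\ts$.
\end{lem}

\begin{exmp}\label{ex:test}\rm
We modify the diagnostic test of \cite{PZTH2007}. Let $\theta_1$ be
the prevalence of a disease and $f(\theta)=1-\theta_1$, so that the
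only maximizer is $\theta_1=0$. Suppose that the test detects the
disease with probability $c\in(0,1]$ and gives no false positives.
With $m$ positive results,
$L(\theta)=(c\theta_1)^m(1-c\theta_1)^{N-m}$ and the order is $m$.
The theorem of \cite{PZTH2007} applies only if $m=0$.

Suppose instead that a laboratory reports only that at least $m$ of
the $N$ patients are ill. Then $L$ lies between two positive
multiples of $\theta_1^m$, and the order is again $m$.\eoe
\end{exmp}

\section{Near-Ignorance Priors and Their Tails}\label{sec:priors}

Let $\mzero$ be a non-empty set of prior densities on $\Theta$. The
prior and posterior upper expectations of $f$ are
\[
\uE(f):=\sup_{p\in\mzero}\E_p(f),\qquad
\uE(f\giv\uss):=\sup_{p\in\mzero}\frac{\E_p(Lf)}{\E_p(L)} .
\]
Lower expectations are the corresponding infima, and $\mzero$ is
\emph{vacuous for $f$} if $\lE(f)=f_{\min}$ and $\uE(f)=f_{\max}$.
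Note that $\uE(f\giv\uss)\leq c$ means $\E_p(L(f-c))\leq0$ for all
$p\in\mzero$. So none of these bounds changes when $\mzero$ is
replaced by its closed convex hull in $L^1$. We therefore do not
require $\mzero$ to be convex. For a closed convex set, our
hypotheses have to be checked only on a family that generates it.

For non-empty compact $A,B\subseteq\Theta$ and $0<\lambda<1$, let
\[
J_\lambda(A,B):=\{\alpha a+(1-\alpha)b:\ a\in A,\ b\in B,\
\lambda\leq\alpha\leq1\}.
\]
This is the region swept by $A$ as it is contracted towards $B$ by
factors down to $\lambda$.

\begin{defn}\label{def:decay}
The set $\mzero$ has \emph{decay} $r\in[0,\infty)$ if there is a
$\gamma>0$ such that
\begin{equation}\label{eq:decay}
\P_p(J_\lambda(A,B))\geq\gamma\,\min\{\lambda^{-r}\P_p(A),\ \P_p(B)\}
\end{equation}
for all $p\in\mzero$ and all $A$, $B$, $\lambda$ as above.
\end{defn}

One should think of $B$ as the bulk of a prior and of $A$ as a piece
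of its tail. Condition (\ref{eq:decay}) says that mass falls off at
least like the power $-r$ of the distance from the bulk. It restricts
neither the location, nor the scale, nor the orientation of the
priors. Since $A\subseteq J_\lambda(A,B)$, \emph{every set of priors
has decay $0$}. Decay $r$ implies every smaller decay. It is
preserved if each prior is multiplied by a function lying between two
fixed positive constants and then renormalized.

The main examples come from Borell's hierarchy of convex measures
\cite{Borell1975}. For $0<r<\infty$, let $\C_r$ be the class of
densities $p$ such that $p^{-1/(r+d)}:\Theta\to(0,\infty]$ is convex,
and let $\C_\infty$ be the class of log-concave densities. These
classes shrink as $r$ grows. The class $\C_\infty$ contains the
uniform densities on convex sets, the truncated normal densities, and
the Dirichlet densities with all parameters at least $1$. The class
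$\C_r$ also contains all the truncated multivariate Student densities
with $r$ degrees of freedom.

We use the Pr\'ekopa and Borell--Brascamp--Lieb inequalities
\cite{Prekopa1971,Borell1975,BL1976}. They state that, for
$p\in\C_r$, compact sets $A,B$ of positive probability, and
$0<\lambda<1$,
\begin{equation}\label{eq:bbl}
\P_p(\lambda A+(1-\lambda)B)\geq
\begin{cases}
\big(\lambda\P_p(A)^{-1/r}+(1-\lambda)\P_p(B)^{-1/r}\big)^{-r},&r<\infty,\\[1mm]
\P_p(A)^\lambda\,\P_p(B)^{1-\lambda},&r=\infty.
\end{cases}
\end{equation}
Bounding the sum by twice its larger term gives (\ref{eq:decay}) with
$\gamma=2^{-r}$. Thus every subset of $\C_r$ has decay $r$, and every
subset of $\C_\infty$ has every finite decay.

The idea that tails decide a conflict between prior and data is an
old one in location problems; see Dawid \cite{Dawid1973} and O'Hagan
\cite{OHagan1990}, and Pericchi and Walley \cite{PW1991} for sets of
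priors. In those works one studies translates of fixed densities.
Here the priors may change shape as they concentrate, they may do so
at different speeds in different directions, and the probability that
they give to the data may tend to zero arbitrarily fast.

\section{The Threshold for Learning under Prior Near-Ignorance}\label{sec:limits}

We state the results for upper expectations. Those for lower
expectations follow on replacing $f$ by $-f$.

Suppose that $\uE(f)=f_{\max}$. As $\Theta$ is compact, there are
$p_n\in\mzero$ with $\E_{p_n}(f)\to f_{\max}$ that converge weakly to
a probability measure $\mu$. We call any point in the support of any
such $\mu$ an \emph{anchor}. Since $\int f\,d\mu=f_{\max}$, anchors
are maximizers of $f$. They depend on $\mzero$ and $f$ alone.

\begin{thm}\label{thm:main}
Let $\mzero$ have decay $r\in[0,\infty)$, let $\uE(f)=f_{\max}$, and
let $\ts$ be an anchor. Then, for every $N$, every observational
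process and all data $\uss$ with $m_\uss(\ts)\leq r$,
\[
\uE(f\giv\uss)=f_{\max}.
\]
\end{thm}

For $r=0$ there is no assumption on the tails, and by
Lemma~\ref{lem:count} it is enough that the likelihood be positive at
a single anchor. This contains Theorem~1 of \cite{PZTH2007}; see also
Remark~\ref{rem:general}. The next theorem shows that the threshold
cannot be raised, for any function and at any of its maximizers.

\begin{thm}\label{thm:converse}
Let $r\in[0,\infty)$ and $\ts\in F$.
\begin{enumerate}
\item There is a set $\mzero$ with decay $r$, vacuous for $f$, such
that for all data with independent errors,
$\uE(f\giv\uss)<f_{\max}$ if and only if more than $r$ observations
refute $\ts$.
\item For every observational process and all data $\uss$ with
$m_\uss(\ts)>r$, there is a set $\mzero$ with decay $r$, vacuous for
$f$, such that $\uE(f\giv\uss)<f_{\max}$.
\end{enumerate}
If $r>0$, both sets can be chosen inside $\C_r$.
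\end{thm}

The two theorems, together with the bound $m_\uss\leq N$, give the
following characterization.

\begin{cor}\label{cor:iff}
Let $\uss$ and $r\in[0,\infty)$ be given. The implication
\begin{equation}\label{eq:impl}
\uE(f)=f_{\max}\ \Longrightarrow\ \uE(f\giv\uss)=f_{\max}
\end{equation}
holds for all sets of priors with decay $r$ if and only if
$m_\uss(\ts)\leq r$ for every $\ts\in F$. For sets of log-concave
priors, (\ref{eq:impl}) holds whatever the data.
\end{cor}

For $f(\theta)=\theta_j$, whose only maximizer is $\mathbf e^j$, we
obtain a statement about prediction.

\begin{cor}\label{cor:pred}
Let $\mzero$ have decay $r$, let $\uP(\ux_1=x_j)=1$, and let the
errors be independent. If at most $r$ observations are impossible
under $x_j$, then $\uP(\ux_{N+1}=x_j\giv\uss)=1$, and every other
outcome has posterior lower probability $0$.
\end{cor}

\begin{exmp}\label{ex:test2}\rm
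Return to the test without false positives of Example~\ref{ex:test},
and let the prior lower probability of illness be $0$. Each positive
result proves that the disease is present in the population. Still,
if $\mzero$ consists of truncated Student densities with four degrees
of freedom, with any locations and scales, the lower probability is
$0$ after four positive results. For the Student densities used in
the proof of Theorem~\ref{thm:converse}, it becomes positive with the
fifth. If $\mzero$ consists of log-concave densities, it stays at $0$
forever, even if the test is perfect and every patient is ill.\eoe
\end{exmp}

\begin{exmp}\label{ex:idm}\rm
Under perfect observation, the IDM with prior strength $s_0$ gives
$\uP(\ux_{N+1}=x_j\giv\uxs)=(n_j(\uxs)+s_0)/(N+s_0)$
\cite{Walley1996}. This is below $1$ after one observation different
from $x_j$. In \cite{PZTH2007} this is explained by the zero of the
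likelihood at $\mathbf e^j$. Corollary~\ref{cor:pred} shows that a
second ingredient is needed: a near-ignorance model that reacts to
the first refutation cannot have decay $1$. Its tails must be too
heavy for a condition that all the truncated Cauchy densities
satisfy.\eoe
\end{exmp}

It is suggested in \cite{PZTH2007} that one should turn to beliefs
slightly stronger than near-ignorance. Our last theorem determines
how much can be gained in this way within the classes $\C_r$. For
$0<u<1$ let
\[
w(u):=u^{-1/r}-1\quad(r<\infty),\qquad w(u):=\log(1/u)\quad(r=\infty).
\]
If $u$ is uniformly distributed, $W:=w(u)$ has the survival function
$(1+t)^{-r}$ or $e^{-t}$, respectively. Its moments of integer order
$j<r$ are
\[
I_j:=\int_0^1w^j\,du=\frac{j!}{(r-1)\cdots(r-j)}\quad(r<\infty),
\qquad I_j=j!\quad(r=\infty).
\]
For $N<r$, put $\Psi(\varepsilon):=I_N^{-1}\int_0^\varepsilon w^N du$.
This function is continuous and increasing on $[0,1]$, with
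$\Psi(0)=0$ and $\Psi(1)=1$.

\begin{thm}\label{thm:quant}
Let $\mzero\subseteq\C_r$ with $N<r\leq\infty$. The following holds
for every observational process and all data $\uss$.
\begin{enumerate}
\item If $f$ is any non-constant bounded Borel function, with infimum
$f_{\min}$ and supremum $f_{\max}$, then
\[
\frac{f_{\max}-\uE(f\giv\uss)}{f_{\max}-f_{\min}}\leq
\Psi\left(\frac{f_{\max}-\uE(f)}{f_{\max}-f_{\min}}\right).
\]
\item If $N'\geq1$, $N+N'<r$, and $E\subseteq\uc^{N'}$ is an event
about the next $N'$ outcomes, then
\[
\lP(E\giv\uss)\leq\frac{I_{N+N'}}{I_N\,I_{N'}}\;\lP(E).
\]
\end{enumerate}
Both bounds are sharp for every $k\geq2$: $\Psi$ cannot be replaced
by a continuous function that is smaller at some point, and the
constant in Statement~2 cannot be decreased.
\end{thm}

\begin{cor}\label{cor:lc}
For sets of log-concave priors, the sharp bounds are given by
\[
\Psi(\varepsilon)=\varepsilon\sum_{j=0}^N\frac{\log^j(1/\varepsilon)}{j!}
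\qquad\text{and}\qquad
\lP(E\giv\uss)\leq\binom{N+N'}{N}\lP(E).
\]
\end{cor}

\begin{exmp}\rm
Let $\mzero$ be a set of log-concave priors under which illness has
lower probability $10^{-6}$. Examine $999$ patients, by any method.
By Corollary~\ref{cor:lc} with $N'=1$, the lower probability that the
next patient is ill is at most $10^{-3}$. An argument based on
positivity alone gives the factor $\max L/\min L$ in place of $N+1$.
That factor can be exponential in $N$, and it is infinite for a
perfect test.\eoe
\end{exmp}

\section{Conclusions}\label{sec:concl}

We have replaced positivity of the likelihood, as a condition that
prevents learning, by a comparison between the order of the data and
the decay of the priors. The comparison is exact for each class of
sets with a given decay. An individual set may of course remain
vacuous above the threshold, as the set of all priors does.

For modeling, the consequence is that better measurements do not by
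themselves rescue near-ignorance. To learn from $m$ refutations one
must give up decay $m$, and to learn at all one must give up
log-concavity. If log-concavity is kept and a lower probability $0$
is relaxed to $\varepsilon$, then raising it to a fixed level, for
the next outcome, takes a sample of size at least of order
$1/\varepsilon$.

\begin{appendix}

\section{Technical preliminaries}\label{app:tech}

\begin{pf}{Proof of Lemma \ref{lem:count}}
Let $L(\ts)>0$. By continuity there are $c,\eta\in(0,1)$ such that
$L(\alpha a+(1-\alpha)b)\geq c\max L$ whenever $a\in\Theta$,
$b\in U(\ts,\eta)$ and $\alpha\leq\eta$. For $\alpha\geq\eta$,
(\ref{eq:bern}) gives the lower bound $\eta^NL(a)$. So
(\ref{eq:order}) holds with $m=0$.

Now let the errors be independent, and let exactly $m$ observations
refute $\ts$. The previous paragraph applies to the product of the
other factors, if there are any. Each refuting factor satisfies
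$\ell_i(\alpha a+(1-\alpha)b)\geq\alpha\ell_i(a)$. Hence the order is
at most $m$. The set $\Theta\setminus F$ is non-empty and open, so it
contains an interior point $a$. Then $L(a)>0$, while
$L(\alpha a+(1-\alpha)\ts)=O(\alpha^m)$ as $\alpha\to0$. So no
smaller exponent works for $A=\{a\}$.
\end{pf}

For $r\in(0,\infty]$ and $\sigma>0$, let $T_\sigma$ have the law of
$\sigma W$ conditional on $\sigma W\leq1$. Its density on $[0,1]$ is
proportional to $(\sigma+t)^{-r-1}$, or to $e^{-t/\sigma}$ if
$r=\infty$.

\begin{lem}\label{lem:needle}
For all $a,b\in\Theta$, the law of $T_\sigma a+(1-T_\sigma)b$ is a
weak limit of densities in $\C_r$.
\end{lem}

\begin{pf}{Proof}
The set of such weak limits is closed, so we may assume that $a$ and
$b$ are distinct interior points. Consider the $(d-1)$-dimensional
space of directions in $\Theta$ orthogonal to $a-b$. Let $Z$ be
uniform on its centered ball of radius $\rho$, and independent of
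$T_\sigma$ (if $d=1$, let $Z=0$). For $r<\infty$ and small $\rho$,
the point
\[
T_\sigma a+(1-T_\sigma)b+(\sigma+T_\sigma)Z
\]
ranges over a convex truncated cone inside $\Theta$. Its density
there is proportional to
$(\sigma+t)^{-r-1}(\sigma+t)^{-(d-1)}=(\sigma+t)^{-r-d}$, where $t$
is an affine function of the point. This density is in $\C_r$. For
$r=\infty$, replace $(\sigma+T_\sigma)Z$ by $Z$, which gives a
log-affine density on a cylinder. Now let $\rho\to0$.
\end{pf}

The next lemma is not new. It is the comparison that underlies
Berwald's inequality for convex measures \cite{FGP2014,LP2022}, and
for $r=\infty$ it is the star-ordering with respect to the
exponential law used in reliability theory \cite{BP1975}.

\begin{lem}\label{lem:star}
Let $p\in\C_r$, $0<r\leq\infty$, and let $h\geq0$ be continuous and
concave on $\Theta$. Let
$H(u):=\max\{t\geq0:\P_p(h\geq t)\geq u\}$, $0<u<1$, be its
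non-increasing rearrangement. Then $H/w$ is non-decreasing.
\end{lem}

\begin{pf}{Proof}
Let $u<v$, $\lambda:=w(v)/w(u)$ and $A:=\{h\geq H(u)\}$. As $h$ is
concave and non-negative, $h\geq\lambda H(u)$ on
$\lambda A+(1-\lambda)\Theta$. By (\ref{eq:bbl}), this set has
probability at least $(\lambda u^{-1/r}+1-\lambda)^{-r}=v$, or
$u^\lambda=v$ if $r=\infty$. Hence $H(v)\geq\lambda H(u)$.
\end{pf}

\section{Proofs of the theorems}\label{app:proofs}

\begin{pf}{Proof of Theorem \ref{thm:main}}
Let $p_n\to\mu$ be a sequence that defines the anchor $\ts$. Write
$\P_n$ for $\P_{p_n}$ and $\nu_n$ for the posterior of $p_n$. Passing
to a subsequence, we may assume that $\nu_n$ converges weakly to some
$\nu$. It is enough to show that $\nu$ is supported in $F$, since
then $\int f\,d\nu_n\to f_{\max}$.

Fix $y\in\Theta\setminus F$ and let $D:=|y-\ts|$. Choose
$0<\rho\leq D/4$ such that $A:=U(y,\rho)$ is disjoint from $F$. We
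prove that $\nu_n(A)\to0$. By the portmanteau theorem, this implies
that $y$ is not in the support of $\nu$. The same theorem gives
\begin{equation}\label{eq:port}
\P_n(A)\to0,\qquad
\liminf_n\P_n(U(\ts,\eta))>0\quad\text{for every }\eta>0,
\end{equation}
because the support of $\mu$ contains $\ts$ and lies in $F$. Let
$m:=m_\uss(\ts)$, and take $\delta$ as in (\ref{eq:order}) for this
$A$.

\emph{The case $m=0$.} Taking $\alpha=0$ in (\ref{eq:order}) gives
$L\geq\delta\sup_AL$ on $U(\ts,\delta)$. Therefore
\[
\nu_n(A)\leq\frac{\P_n(A)}{\delta\,\P_n(U(\ts,\delta))}\to0 .
\]

\emph{The case $m\geq1$.} As $m\leq r$, (\ref{eq:decay}) holds with
exponent $m$. We contract the level sets of $L$ in $A$ towards the
anchor, so that the gain in prior mass makes up for the loss in
likelihood. Fix $\lambda\in(0,1)$ and define
$B:=U(\ts,\min\{\delta,\lambda D/4\})$ and
\[
G_\lambda(z):=
\begin{cases}
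\dfrac1\delta\left(\dfrac{3D}{2|z-\ts|}\right)^m,&|z-\ts|\geq\lambda D/2,\\[3mm]
0,&\text{otherwise.}
\end{cases}
\]
Let $z=\alpha a+(1-\alpha)b$ with $a\in A$, $b\in B$ and
$\lambda\leq\alpha\leq1$. Then
\[
|(z-\ts)-\alpha(y-\ts)|\leq\alpha|a-y|+|b-\ts|\leq\alpha D/2,
\]
so that $\alpha D/2\leq|z-\ts|\leq3\alpha D/2$. It follows that
$G_\lambda(z)\geq\delta^{-1}\alpha^{-m}$, and by (\ref{eq:order}),
\begin{equation}\label{eq:transport}
G_\lambda(z)L(z)\geq L(a).
\end{equation}

By (\ref{eq:port}), $\lambda^{-m}\P_n(A)\leq\P_n(B)$ for all large
$n$. Fix such an $n$. Let $t>0$, and let $K$ be a non-empty compact
subset of $A\cap\{L>t\}$. By (\ref{eq:transport}), $G_\lambda L>t$ on
$J_\lambda(K,B)$. So (\ref{eq:decay}) yields
\[
\P_n(G_\lambda L>t)\geq\gamma\min\{\lambda^{-m}\P_n(K),\P_n(B)\}
=\gamma\lambda^{-m}\P_n(K).
\]
By inner regularity,
$\P_n(G_\lambda L>t)\geq\gamma\lambda^{-m}\P_n(A\cap\{L>t\})$ for
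every $t>0$. Integrating over $t$ and dividing by $\E_{p_n}(L)$, we
get
\[
\nu_n(A)\leq\frac1\gamma\int\lambda^mG_\lambda\,d\nu_n .
\]
The function $G_\lambda$ is bounded and upper semicontinuous, so
\begin{equation}\label{eq:final}
\limsup_n\nu_n(A)\leq\frac1\gamma\int\lambda^mG_\lambda\,d\nu .
\end{equation}
This holds for every $\lambda\in(0,1)$. We have
$0\leq\lambda^mG_\lambda\leq3^m/\delta$. Moreover,
$\lambda^mG_\lambda(z)\to0$ as $\lambda\to0$ for every $z$: for
$z\neq\ts$ because $m\geq1$, and for $z=\ts$ because
$G_\lambda(\ts)=0$. By dominated convergence, the right-hand side of
(\ref{eq:final}) tends to $0$.
\end{pf}

\begin{rem}\label{rem:general}\rm
The argument for $m=0$ does not use the form (\ref{eq:lik}). It
applies to every bounded measurable $L\geq0$ that is bounded away
from zero near one anchor, if priors with $\E_p(L)=0$ are discarded.
It therefore also covers the weaker positivity assumption given in
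the footnote to Theorem~1 of \cite{PZTH2007}. For $m\geq1$, the proof
needs (\ref{eq:decay}) only along the sequence $(p_n)$, and the other
members of $\mzero$ may be arbitrary.
\end{rem}

\begin{pf}{Proof of Theorem \ref{thm:converse}}
It is enough to construct sets with $\uE(f)=f_{\max}$. To obtain
$\lE(f)=f_{\min}$ as well, add the uniform densities on the sets
$U(z,\rho)$, where $z$ is a minimizer and $\rho>0$ is so small that
$f\leq(f_{\min}+f_{\max})/2$ on $U(z,\rho)$. These densities are
log-concave, and their posterior expectations obey the same bound.

\emph{Statement 1.} Take the densities
\[
p_\sigma(\theta)\propto(\sigma^2+|\theta-\ts|^2)^{-(r+d)/2},
\qquad0<\sigma\leq1.
\]
For $r>0$ they are in $\C_r$, and for $r=0$ there is no condition to
check. The integral of $|\theta-\ts|^{-r-d}$ over $\Theta$ diverges,
since $\Theta$ contains a $d$-dimensional truncated cone with apex
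$\ts$. It is finite outside every neighborhood of $\ts$. Hence
$p_\sigma$ converges weakly to the point mass at $\ts$ as
$\sigma\to0$. So $\uE(f)=f_{\max}$ and $\ts$ is an anchor.

Let $m$ observations refute $\ts$. If $m\leq r$, then
Theorem~\ref{thm:main} and Lemma~\ref{lem:count} give
$\uE(f\giv\uss)=f_{\max}$. If $m>r$, then
$L(\theta)=O(|\theta-\ts|^m)$ shows that
$L(\theta)|\theta-\ts|^{-r-d}$ is integrable. By dominated
convergence, $\sigma\mapsto\E_{p_\sigma}(f\giv\uss)$ extends
continuously to $[0,1]$. Each of its values is the expectation of $f$
under a density that is positive almost everywhere, and so is less
than $f_{\max}$. The same is then true of its maximum.

\emph{Statement 2.} Let $m:=m_\uss(\ts)>r$, so that $m\geq1$. The
property in Definition~\ref{def:order} fails for the exponent $m-1$.
Hence there are a compact $A\subseteq\Theta\setminus F$, points
$a_n\in A$ and $b_n\to\ts$, and numbers $\alpha_n\in[0,1]$ with
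\begin{equation}\label{eq:fail}
L(\alpha_na_n+(1-\alpha_n)b_n)<\alpha_n^{m-1}L(a_n)/n .
\end{equation}
In particular $L(a_n)>0$. By (\ref{eq:bern}), the left-hand side is
at least $\alpha_n^NL(a_n)$, so $\alpha_n\to0$. Let
\[
Q_n(t)=\sum_{j=0}^Nq_{n,j}\,t^j(1-t)^{N-j}
\]
be the positive multiple of $L(ta_n+(1-t)b_n)$ with
$\max_jq_{n,j}=1$. For $j\leq m-1$, (\ref{eq:fail}) gives
\[
q_{n,j}\,\alpha_n^j(1-\alpha_n)^{N-j}\leq Q_n(\alpha_n)
<\alpha_n^{m-1}q_{n,N}/n\leq\alpha_n^j/n .
\]
The strict inequality forces $\alpha_n^j>0$, and so $q_{n,j}\to0$.
Along a subsequence, $a_n\to y\in A$ and all the coefficients
converge. Then $Q_n$ converges uniformly on $[0,1]$ to a polynomial
$Q$ that is positive on $(0,1)$ and satisfies $Q(t)=O(t^m)$. Also,
$f(ta_n+(1-t)b_n)$ converges uniformly to
$\varphi(t):=f(ty+(1-t)\ts)$.

Choose $r'\in(r,m)$, and define $T_\sigma$ with $r'$ in place of $r$.
Use the law of $T_\sigma a_n+(1-T_\sigma)b_n$ as a prior. As
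$n\to\infty$, the prior and posterior expectations of $f$ tend to
\[
\E\,\varphi(T_\sigma)\qquad\text{and}\qquad
\frac{\int_0^1\varphi(t)Q(t)(\sigma+t)^{-r'-1}dt}
{\int_0^1Q(t)(\sigma+t)^{-r'-1}dt}.
\]
Now let $\sigma\to0$. The first quantity tends to
$\varphi(0)=f_{\max}$. As $m>r'$, the function $Q(t)t^{-r'-1}$ is
integrable, so the second quantity tends to the mean $\beta$ of
$\varphi$ under a density that is positive on $(0,1)$. Since
$\varphi(1)=f(y)<f_{\max}$, we have $\beta<f_{\max}$. The functions
$f$ and $L$ are continuous, so Lemma~\ref{lem:needle} provides
densities in $\C_{r'}$ whose prior expectations tend to $f_{\max}$
and whose posterior expectations are all at most
$(\beta+f_{\max})/2$. They form the required set.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:quant}}
Fix $p\in\C_r$. We use Chebyshev's integral inequality: under any
probability measure on $(0,1)$, the mean of the product of a
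non-decreasing and a non-increasing non-negative function is at most
the product of their means.

\emph{Statement 1.} We claim that, for every Borel function
$g:\Theta\to[0,1]$,
\begin{equation}\label{eq:psi}
\E_p(gL)\leq\Psi(\E_p(g))\,\E_p(L).
\end{equation}
Both sides are linear in $L$, so by (\ref{eq:lik}) we may assume that
$L$ is a monomial. Then $L=h^N$, where $h$ is a weighted geometric
mean of the coordinates and hence concave. Let $H$ be as in
Lemma~\ref{lem:star}. Under the uniform law on $(0,1)$, $H$ has the
distribution that $h$ has under $p$.

Let $\varepsilon:=\E_p(g)$. The cases $\varepsilon=0$ and
$\varepsilon=1$ are trivial. Otherwise, put $\tau:=H(\varepsilon)^N$.
From $gL\leq(L-\tau)_++\tau g$ we get
$\E_p(gL)\leq\int_0^\varepsilon H^Ndu$. Chebyshev's inequality for
the measure $w^Ndu/I_N$, applied to $(H/w)^N$ and to the indicator of
$(0,\varepsilon)$, gives
\[
\int_0^\varepsilon H^Ndu\leq\Psi(\varepsilon)\int_0^1H^Ndu
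=\Psi(\varepsilon)\,\E_p(L).
\]
This proves (\ref{eq:psi}). Now take
$g=(f_{\max}-f)/(f_{\max}-f_{\min})$, and take the infimum over
$p\in\mzero$, using that $\Psi$ is continuous and increasing.

\emph{Statement 2.} Let $g$ be a monomial of degree $N'$, and let $G$
be its non-increasing rearrangement under $p$. By
Lemma~\ref{lem:star}, $G/w^{N'}$ is non-decreasing. Applying
(\ref{eq:psi}) to the indicators of the sets $\{g>t\}$, we obtain
\[
\E_p(g\giv\uss)\leq\int_0^\infty\Psi(\P_p(g>t))\,dt
=\frac1{I_N}\int_0^1G\,w^Ndu .
\]
Chebyshev's inequality for the measure $w^{N'}du/I_{N'}$, applied to
$G/w^{N'}$ and $w^N$, gives
\[
\int_0^1G\,w^Ndu\leq\frac{I_{N+N'}}{I_{N'}}\int_0^1G\,du
=\frac{I_{N+N'}}{I_{N'}}\,\E_p(g).
\]
The probability of $E$ given $\theta$ is a sum of such monomials. Add
the corresponding inequalities and take the infimum over $p$.

\emph{Sharpness.} Let $x_1$ be observed $N$ times without error, so
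that $L=\theta_1^N$. Use as a prior the law of
$T_\sigma\mathbf e^1+(1-T_\sigma)\mathbf e^2$. Under it,
$\theta_1/\sigma$ is distributed as $W$ conditional on
$W\leq1/\sigma$. Let $\sigma\to0$ and use monotone convergence. For
$0<\varepsilon<1$, the event $\{\theta_1>\sigma w(\varepsilon)\}$ has
prior probability tending to $\varepsilon$ and posterior probability
tending to $\Psi(\varepsilon)$. We take for $f$ the indicator of its
complement. If $E$ is the event that the next $N'$ outcomes all equal
$x_1$, the ratio of its posterior to its prior probability is
\[
\frac{\E(T_\sigma^{N+N'})}{\E(T_\sigma^N)\,\E(T_\sigma^{N'})}
\longrightarrow\frac{I_{N+N'}}{I_N\,I_{N'}} .
\]
For fixed $\sigma$, the hyperplane $\theta_1=\sigma w(\varepsilon)$
has prior probability $0$. So, by Lemma~\ref{lem:needle}, all these
probabilities are approximated arbitrarily well by sets
$\mzero=\{p\}$ with $p\in\C_r$.
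\end{pf}

\end{appendix}

\end{document}
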